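# A Short Convergence Proof for Nonconvex Compositional Stochastic ADMMs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The methods com-SVRG-ADMM and com-SAGA-ADMM solve nonconvex composition problems with several nonsmooth penalties. Their $O(1/T)$ rate was derived in two separate arguments, each with its own Lyapunov function and backward recursions. We prove both rates by one short argument, with the original step sizes and penalty parameters. We measure whole sequences in a single Hilbert norm, in which the gradient errors, multiplier increments and stationarity residuals are all bounded by the primal steps. No Lyapunov function has to be constructed. We also recover the original explicit constant for up to five penalties and a least-squares initial multiplier. Examples show that this constant needs two corrections in general, and that one of the two published forms of the SAGA table needs a further batch-size condition.

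**CCS CONCEPTS:** Mathematics of computing → Nonconvex optimization.

**KEYWORDS:** ADMM, composition optimization, variance reduction, small-gain analysis

## 1 INTRODUCTION

Mean-variance portfolio selection and Bellman residual minimization lead to objectives with one average nested inside another [14]. With structured penalties, these tasks take the form

$$\min_{x,y}\ f(x)+\sum_{j=1}^k\psi_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^kB_jy_j=c, \tag{1}$$

$$f=\frac1{n_1}\sum_{i=1}^{n_1}f_i,\qquad f_i=F_i\circ G,\qquad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j.$$

Here $f$ is smooth but may be nonconvex, and each $\psi_j$ is real-valued and convex.

The paper [1] introduced com-SVRG-ADMM and com-SAGA-ADMM for (1). Its main result, stated as Theorems 1 and 2, is an $O(1/T)$ bound on the expected squared stationarity residual. The proof has **two drawbacks**:

1. It is long. Descent is enforced at every iteration, so each delayed quantity needs its own term and coefficient in a Lyapunov function.
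2. Its displays (52) and (103) use $\|Ax\|^2\ge\sigma_{\min}(AA^\top)\|x\|^2$. Under the assumed full row rank, this holds for all $x$ only if $A$ is square.

**Table 1: The two proofs.**

| | Proof in [1] | This paper |
|---|---|---|
| ADMM descent arguments | 2 | 1 |
| Constructed Lyapunov functions | 2 | 0 |
| Backward coefficient recursions | 3 | 0 |
| Separate case at epoch boundaries | yes | no |
| Covers nonsquare $A$ | no | yes |

### 1.1 Challenges and Contributions

A simpler proof faces two **challenges**:

- The gradient estimate is biased and depends on three tables of old information.
- The prescribed penalty parameter leaves little slack, and the penalty gives no descent along the kernel of $A$.

Our **contributions** are as follows.

1. We prove one ADMM lemma for any estimator whose summed squared error is bounded by the summed squared steps. A shift of the proximal matrix handles the kernel of $A$.
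2. We verify this error bound for SVRG and SAGA with the triangle inequality and the variance of a sample mean.
3. We compare the result with the printed statements of [1] and give an example for each point of difference.

Appendices A.1–A.3 contain the entire convergence proof, which uses no lemma from elsewhere. Appendices A.4–A.5 serve only the comparison.

## 2 RELATED WORKS

Bounding multiplier increments through the optimality condition of the smooth block is the standard route to nonconvex ADMM convergence [5, 9]. We follow it, and our formulas for the residuals are those of [1]. Our lower bound on the augmented Lagrangian adapts Lemma 3.8 of Gonçalves, Melo and Monteiro [4], who also account for the initial multiplier.

Reddi et al. [11] analyzed nonconvex proximal versions of SVRG [8] and SAGA [3] with recursively weighted Lyapunov functions. Apart from [1], the closest ADMM analyses are those of Huang, Chen and Huang [6], of Wang [15] for nested SPIDER estimators, and of Bian, Liang and Zhang [2] for a general class of estimators. All three construct Lyapunov functions. Compositional SVRG and SAGA estimators without ADMM appear in [7, 17], and a three-term error split like ours appears in [15, 18].

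Bounding norms of entire sequences by one another is the small-gain idea, used in distributed optimization by Nedić, Olshevsky and Shi [10]. Summing estimator errors before absorbing them is familiar from SpiderBoost [16]. Zhu, Heath and Mitra [19] recently gave a short analysis of SAGA for unconstrained problems, based on high-probability delay bounds and a Lyapunov function. Our contribution is a summed argument that covers the multiplier and all three tables with the parameters of [1].

## 3 PRELIMINARIES

Write $y=(y_1,\dots,y_k)$, $By=\sum_jB_jy_j$ and $\psi(y)=\sum_j\psi_j(y_j)$. The augmented Lagrangian is

$$\mathcal L_\rho(x,y,\lambda)=f(x)+\psi(y)-\langle\lambda,Ax+By-c\rangle+\tfrac\rho2\|Ax+By-c\|^2.$$

The following definition and assumptions are those of [1].

**Definition 1.** A random point $(x,y,\lambda)$ is *$\epsilon$-stationary* if $\mathbb E R(x,y,\lambda)\le\epsilon$, where

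$$R(x,y,\lambda)=\|\nabla f(x)-A^\top\lambda\|^2+\sum_j\operatorname{dist}\big(B_j^\top\lambda,\partial\psi_j(y_j)\big)^2+\|Ax+By-c\|^2.$$

This is the quantity written $\operatorname{dist}(0,\partial L)^2$ in [1].

**Assumption 1.** The maps $\nabla F_i$, $\nabla G_j$ and $x\mapsto\nabla G_j(x)^\top\nabla F_i(G(x))$ are Lipschitz with positive constants $L_F$, $L_G$ and $L_f$.

**Assumption 2.** Everywhere, $\|\nabla F_i\|\le\Delta_F$ and $\|\nabla G_j\|\le\Delta_G$.

**Assumption 3.** The number $F^*=\inf f+\sum_j\inf\psi_j$ is finite.

**Assumption 4.** The rows of $A$ are linearly independent.

### 3.1 Notations

Matrices carry the spectral norm, and $\|x\|_S^2=x^\top Sx$. The algorithms use a step size $\eta>0$, a penalty $\rho>0$ and positive definite matrices $Q,H_1,\dots,H_k$. We write:

- $M=Q/\eta$, with smallest eigenvalue $\mu$ and largest eigenvalue $\Lambda=\kappa_Q\mu$;
- $\sigma=\sigma_{\min}(AA^\top)$, and $P$ for the orthogonal projector onto the range of $A^\top$;
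- $h=\min_j\sigma_{\min}(H_j)$, $\bar h=\max_j\|H_j\|$ and $\bar B=\max_j\|B_j\|$;
- $\ell_1=\Delta_G^2L_F$, $\ell_2=\Delta_FL_G$ and $\ell=\ell_1+\ell_2$.

A table $s=(s_1,\dots,s_n)$ indexed by samples has norm $\|s\|^2=\frac1n\sum_j\|s_j\|^2$. A single vector is identified with a constant table when needed.

For a random sequence $u$ and a horizon $T$, put

$$\Delta u_t=u_{t+1}-u_t,\qquad \|u_t\|_{L^2}^2=\mathbb E\|u_t\|^2,\qquad [\![u]\!]^2=\sum_{t=0}^{T-1}\mathbb E\|u_t\|^2.$$

The norm $[\![\cdot]\!]$ satisfies the triangle and Cauchy–Schwarz inequalities. **Delaying a sequence and padding it with zeros does not increase this norm.** All random variables below take finitely many values, so all expectations exist.

## 4 THE COMPOSITIONAL STOCHASTIC ADMMS

We restate the methods of [1] with a single iteration counter. From any fixed $(x_0,y^0,\lambda_0)$, both perform

$$y_j^{t+1}=\arg\min_{y_j}\ \mathcal L_\rho(x_t,y^{t+1}_{<j},y_j,y^t_{>j},\lambda_t)+\tfrac12\|y_j-y_j^t\|_{H_j}^2,\quad j=1,\dots,k, \tag{2}$$

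$$x_{t+1}=\arg\min_x\ \mathcal L_\rho(x,y^{t+1},\lambda_t)-f(x)+\langle\hat g_t,x-x_t\rangle+\tfrac12\|x-x_t\|_M^2, \tag{3}$$

$$\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}+By^{t+1}-c). \tag{4}$$

The output is an iterate drawn uniformly from $t=1,\dots,T$.

The estimate $\hat g_t$ uses tables $z^t,\hat z^t,w^t$ determined by the past. It also uses three independent batches, sampled uniformly with replacement: $\mathcal J_1^t,\mathcal J_2^t$ from $\{1,\dots,n_2\}$ with sizes $b_1,b_2$, and $\mathcal I_t$ from $\{1,\dots,n_1\}$ with size $b$. Let $U_t,V_t,W_t$ be the full averages of $G_j(z_j^t)$, $\nabla G_j(\hat z_j^t)$ and $w_i^t$. Then

$$\begin{aligned}
\hat G_t&=U_t+\frac1{b_1}\sum_{j\in\mathcal J_1^t}\big(G_j(x_t)-G_j(z_j^t)\big),\\
\nabla\hat G_t&=V_t+\frac1{b_2}\sum_{j\in\mathcal J_2^t}\big(\nabla G_j(x_t)-\nabla G_j(\hat z_j^t)\big),\\
\hat g_t&=W_t+\frac1b\sum_{i\in\mathcal I_t}\big(\nabla\hat G_t^\top\nabla F_i(\hat G_t)-w_i^t\big).
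\end{aligned} \tag{5}$$

### 4.1 Compositional SVRG-ADMM

For epoch length $m$, the snapshot is $\tilde x_t=x_{m\lfloor t/m\rfloor}$. The tables are $z_j^t=\hat z_j^t=\tilde x_t$ and $w_i^t=\nabla f_i(\tilde x_t)$.

### 4.2 Compositional SAGA-ADMM

Initially $z_j^0=\hat z_j^0=x_0$ and $w_i^0=\nabla f_i(x_0)$. Step $t$ overwrites $z_j$ by $x_t$ for $j\in\mathcal J_1^t$, and $\hat z_j$ by $x_t$ for $j\in\mathcal J_2^t$.

The outer table is described in two ways in [1], and we treat both.

- **Refreshed:** $w_i^{t+1}=V_{t+1}^\top\nabla F_i(U_{t+1})$ for every $i$. This is the definition after equation (17) of [1] and the one used in its proof.
- **Stored:** that assignment is made only for $i\in\mathcal I_t$. This is the pseudocode of its Algorithm 2.

## 5 THEORETICAL ANALYSIS

Let $R_t$ and $\mathcal L_t$ be the expectations of $R$ and $\mathcal L_\rho$ at $(x_t,y^t,\lambda_t)$. Define

$$e_t=\hat g_t-\nabla f(x_t),\qquad \mathcal L_\infty=\limsup_{t\to\infty}\mathcal L_t,\qquad r_0=\|P\nabla f(x_0)-A^\top\lambda_0\|,\qquad \beta=\rho\sigma-4\Lambda,$$

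and the constants

$$\begin{gathered}
\nu=\max\Big\{k\big(\rho^2\bar B^2\|A\|^2+\rho^2\bar B^4+\bar h^2\big),\ 3\Lambda^2,\ \frac{3\Lambda^2}{\sigma\rho^2}\Big\},\\
c_k=\max\Big\{2,\frac{k-1}2\Big\},\qquad D=\mathcal L_0-\mathcal L_\infty+\frac{2r_0^2}{\beta}.
\end{gathered} \tag{6}$$

Two lemmas serve both methods. The first concerns only the ADMM steps, and the second only the estimator.

**Lemma 1.** *Let Assumptions 3 and 4 hold, and let $\nabla f$ be $L$-Lipschitz. Suppose that $e_0=0$ and $[\![e]\!]\le\tau[\![\Delta x]\!]$ for every horizon. Put $K=L+2\tau$, and suppose that*

$$4\Lambda<\rho\sigma\le8\Lambda,\qquad 0<\gamma\le h,\qquad \delta:=\mu-\frac K2-\frac{K^2}\beta\ge6\gamma.$$

*Then $\mathcal L_\infty\ge F^*$, and for every $T\ge1$,*

$$\min_{1\le t\le T}R_t\le\frac1T\sum_{t=1}^TR_t\le\frac{c_k\nu D}{\gamma T}. \tag{7}$$

**Lemma 2.** *Let $a^t$ be the table $(\nabla f_i(x_t))_i$. Under Assumptions 1 and 2,*

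$$\|e_t\|_{L^2}\le\frac{\ell_1}{\sqrt{b_1}}\|x_t-z^t\|_{L^2}+\frac{\ell_2}{\sqrt{b_2}}\|x_t-\hat z^t\|_{L^2}+\frac1{\sqrt b}\|a^t-w^t\|_{L^2}. \tag{8}$$

*Hence the same inequality holds in $[\![\cdot]\!]$, and $e_0=0$ for both methods.*

### 5.1 Convergence Analysis of com-SVRG-ADMM

**Theorem 1.** *Under Assumptions 1–4, run com-SVRG-ADMM with $m\ge1$, $0<\alpha\le1$ and*

$$b=m^2,\quad b_1\ge\frac{8\ell_1^2m^2}{L_f^2},\quad b_2\ge\frac{8\ell_2^2m^2}{L_f^2},\quad \eta=\frac{\alpha\sigma_{\min}(Q)}{11L_f},\quad \rho=\frac{2\sqrt{735}\,\kappa_QL_f}{\sigma\alpha}.$$

*Then $\mathcal L_\infty\ge F^*$, and (7) holds with $\gamma=\min\{h,L_f\}$. In particular, the output is $\epsilon$-stationary once $T\ge c_k\nu D/(\gamma\epsilon)$.*

**Remark 1.** With the smallest allowed batches, an iteration costs $O(m^2+(n_1+n_2)/m)$ queries on average. Taking $m=\lceil(n_1+n_2)^{1/3}\rceil$ gives $O((n_1+n_2)^{2/3}/\epsilon)$ queries after initialization. This is the count $O(n_1^{2/3}/\epsilon)$ of [1] when $n_2=O(n_1)$.

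### 5.2 Convergence Analysis of com-SAGA-ADMM

One more lemma handles all three SAGA tables.

**Lemma 3.** *Let $u^t,v^t,s^t$ be random tables of length $n$ with $s^0=u^0$. Obtain $s^{t+1}$ from $s^t$ by copying the entries of $v^t$ indexed by $b\ge n^{2/3}$ independent uniform samples. If these samples are independent of $(u^t,v^t,s^t)$, then*

$$[\![u-s]\!]\le[\![u-v]\!]+\tfrac52\sqrt b\,[\![\Delta u]\!].$$

**Theorem 2.** *Under Assumptions 1–4, put $\hat L_f=L_f+96(\ell_1^2+\ell_2^2)/L_f$. Run com-SAGA-ADMM with the refreshed table, $0<\alpha\le1$ and*

$$b_1=b_2=\lceil n_2^{2/3}\rceil,\quad b\ge b_1,\quad \eta=\frac{\alpha\sigma_{\min}(Q)}{\hat L_f},\quad \rho=\frac{2\sqrt{15}\,\kappa_Q\hat L_f}{\sigma\alpha}.$$

*Then the conclusions of Theorem 1 hold with $\gamma=\min\{h,\hat L_f/96\}$. They also hold for the stored table if $b\ge n_1^{2/3}$, which is automatic when $n_1\le n_2$.*

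**Remark 2.** We read the bracket $[n_2^{2/3}]$ of [1] as rounding up, as its display (118) requires. The stored version needs $O(\max(n_1,n_2)^{2/3}/\epsilon)$ queries after initialization. This is the count $O(n_2^{2/3}/\epsilon)$ of [1] when $n_1=O(n_2)$. The refreshed version spends $n_1$ further queries per iteration.

### 5.3 Comparison with the Original Statements

The bounds in [1] have the form $2\nu_{\max}(\Phi_0-\Phi^*)/(\gamma' T)$. Here $\Phi_t$ stands for either Lyapunov function, $\Phi^*$ is an unspecified lower bound on it, and $\gamma'$ is the constant called $\gamma$ there. Appendix A.4 shows that, for every such lower bound,

$$\nu\le\nu_{\max},\qquad \gamma\ge\gamma',\qquad D\le\Phi_0-\Phi^*+2r_0^2/\beta. \tag{9}$$

If $\Phi^*$ may be chosen sufficiently low, (7) therefore gives the printed inequality for every $k$ and $\lambda_0$.

If $\Phi^*$ must be $\inf_t\Phi_t$, then (7) gives the printed inequality when $k\le5$ and $\lambda_0=(AA^\top)^{-1}A\nabla f(x_0)$. Under this stricter reading the printed inequality is false in general. Example 1 shows that a term for the initial multiplier is needed, and Example 2 shows that a factor of order $k$ is needed.

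For the stored table, Example 3 shows that a bound independent of $n_1$ requires some condition linking $b$ to $n_1$.

Finally, [1] also selects an iterate by minimizing a step-size quantity $\theta_t$. Appendix A.4 recovers that guarantee.

## 6 CONCLUSIONS

The $O(1/T)$ rates of both methods follow from the estimate $[\![e]\!]\le\tau[\![\Delta x]\!]$ and one scalar inequality between the parameters. Summing over time before estimating removes the need to track delayed terms. Lemma 1 applies unchanged to any other estimator that meets its hypotheses.

## A SUPPLEMENTARY MATERIALS

### A.1 The Two Common Lemmas

**Proof of Lemma 1.** Put $N=M-\mu(I-P)$. Since $\mu I\preceq M\preceq\Lambda I$ and $\frac\rho2A^\top A\succeq\frac{\rho\sigma}2P\succeq\mu P$, we have

$$0\preceq N\preceq\Lambda I,\qquad PN=PM,\qquad M+\tfrac\rho2A^\top A\succeq\mu I+N\succeq\mu I+N^2/\Lambda.$$

*Step 1: descent.* By strong convexity, the updates (2) lower $\mathcal L_\rho$ by at least $h\|\Delta y^t\|^2$. The objective in (3) is quadratic with Hessian $M+\rho A^\top A$, so (3) changes $\mathcal L_\rho$ by exactly

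$$f(x_{t+1})-f(x_t)-\langle\hat g_t,\Delta x_t\rangle-\|\Delta x_t\|^2_{M+\rho A^\top A/2}.$$

The first three terms total at most $\frac L2\|\Delta x_t\|^2-\langle e_t,\Delta x_t\rangle$. The update (4) raises $\mathcal L_\rho$ by $\|\Delta\lambda_t\|^2/\rho$. Sum over $t<T$, take expectations, and bound the inner products by $[\![e]\!][\![\Delta x]\!]\le\tau[\![\Delta x]\!]^2$. This gives

$$\Big(\mu-\frac K2\Big)[\![\Delta x]\!]^2+h[\![\Delta y]\!]^2+\frac{[\![N\Delta x]\!]^2}\Lambda\le\mathcal L_0-\mathcal L_T+\frac{[\![\Delta\lambda]\!]^2}\rho. \tag{10}$$

*Step 2: the multiplier.* The optimality condition of (3), combined with (4), is

$$A^\top\lambda_{t+1}=\hat g_t+M\Delta x_t. \tag{11}$$

Applying $P$ gives $A^\top\lambda_{t+1}=P(\hat g_t+N\Delta x_t)$. This also holds at $t=-1$ if we set $\hat g_{-1}=A^\top\lambda_0$ and $\Delta x_{-1}=0$. Subtracting consecutive identities yields

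$$\sqrt\sigma\,[\![\Delta\lambda]\!]\le2[\![N\Delta x]\!]+S,\qquad S^2:=\sum_{t=0}^{T-1}\mathbb E\|P(\hat g_t-\hat g_{t-1})\|^2.$$

The term $t=0$ of $S^2$ equals $r_0^2$. For $t\ge1$ we have $\hat g_t-\hat g_{t-1}=\nabla f(x_t)-\nabla f(x_{t-1})+e_t-e_{t-1}$. Hence $S^2\le r_0^2+K^2[\![\Delta x]\!]^2$.

By Cauchy–Schwarz, $(2u+S)^2\le(4\Lambda+\beta)(u^2/\Lambda+S^2/\beta)$ for every real $u$. Since $4\Lambda+\beta=\rho\sigma$,

$$\frac{[\![\Delta\lambda]\!]^2}\rho\le\frac{[\![N\Delta x]\!]^2}\Lambda+\frac{K^2[\![\Delta x]\!]^2+r_0^2}\beta. \tag{12}$$

*Step 3: the steps are square-summable.* Insert (12) into (10). The terms in $N$ cancel, leaving

$$\delta[\![\Delta x]\!]^2+h[\![\Delta y]\!]^2\le\mathcal L_0-\mathcal L_T+r_0^2/\beta.$$

The left side is nondecreasing in $T$. We may therefore replace $\mathcal L_T$ by any later value, and so by $\mathcal L_\infty$:

$$\delta[\![\Delta x]\!]^2+h[\![\Delta y]\!]^2+r_0^2/\beta\le D. \tag{13}$$

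For $t\ge1$, substituting (4) into $\mathcal L_\rho$ gives

$$\mathcal L_t\ge F^*+\frac1\rho\mathbb E\langle\lambda_t,\lambda_t-\lambda_{t-1}\rangle\ge F^*+\frac{\mathbb E\|\lambda_t\|^2-\mathbb E\|\lambda_{t-1}\|^2}{2\rho}.$$

The increments of a nonnegative sequence have nonnegative limit superior. Thus $\mathcal L_\infty\ge F^*$.

*Step 4: the residuals.* The optimality condition of (2), combined with (4), reads

$$\rho B_j^\top\Big(A\Delta x_t+\sum_{i>j}B_i\Delta y_i^t\Big)-H_j\Delta y_j^t\in\partial\psi_j(y_j^{t+1})-B_j^\top\lambda_{t+1}. \tag{14}$$

By Cauchy–Schwarz, the squared norm of the left side is at most

$$\big(\rho^2\bar B^2\|A\|^2+(k-j)\rho^2\bar B^4+\bar h^2\big)\big(\|\Delta x_t\|^2+\|\Delta y^t\|^2\big).$$

The first factors sum over $j$ to at most $c_k\nu$. So the $y$-blocks contribute at most $c_k\nu([\![\Delta x]\!]^2+[\![\Delta y]\!]^2)$ to $\sum_{t=1}^TR_t$.

By (11),

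$$\nabla f(x_{t+1})-A^\top\lambda_{t+1}=\nabla f(x_{t+1})-\nabla f(x_t)-e_t-M\Delta x_t. \tag{15}$$

Since $\delta>0$, we have $K<2\Lambda$ and $K^2/\beta<\Lambda$. So the $x$-block contributes at most $(K+\Lambda)^2[\![\Delta x]\!]^2\le3\nu[\![\Delta x]\!]^2$.

By (4) and (12), the constraint contributes

$$\frac{[\![\Delta\lambda]\!]^2}{\rho^2}\le\frac{2\Lambda}\rho[\![\Delta x]\!]^2+\frac{r_0^2}{\rho\beta}\le6\nu[\![\Delta x]\!]^2+\frac{\nu r_0^2}{\gamma\beta}.$$

Here we used $\Lambda/\rho\le8\Lambda^2/(\sigma\rho^2)\le3\nu$ and $\Lambda\ge\delta\ge6\gamma$.

Add the three contributions. Since $c_k+9\le6c_k\le c_k\delta/\gamma$ and $\gamma\le h$,

$$\sum_{t=1}^TR_t\le\frac{c_k\nu}\gamma\Big(\delta[\![\Delta x]\!]^2+h[\![\Delta y]\!]^2+\frac{r_0^2}\beta\Big).$$

Now (13) gives (7). ∎

**Proof of Lemma 2.** Let $p$ and $\bar p$ be the averages over $i\in\mathcal I_t$ of $\nabla F_i(\hat G_t)$ and $\nabla F_i(G(x_t))$. By (5),

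$$e_t=\nabla G(x_t)^\top(p-\bar p)+\big(\nabla\hat G_t-\nabla G(x_t)\big)^\top p+\Big[\frac1b\sum_{i\in\mathcal I_t}(a_i^t-w_i^t)-\frac1{n_1}\sum_{i=1}^{n_1}(a_i^t-w_i^t)\Big].$$

The mean of $r$ independent copies of a random vector $\xi$ has variance at most $\mathbb E\|\xi\|^2/r$. We apply this three times, conditionally on the past.

1. The first term has norm at most $\Delta_GL_F\|\hat G_t-G(x_t)\|$. The difference $\hat G_t-G(x_t)$ is the centered mean of $b_1$ samples of $G_j(x_t)-G_j(z_j^t)$, which has norm at most $\Delta_G\|x_t-z_j^t\|$.
2. Condition also on $\mathcal J_1^t$ and $\mathcal I_t$, which fixes $p$. The second term is then the centered mean of $b_2$ samples of $(\nabla G_j(x_t)-\nabla G_j(\hat z_j^t))^\top p$, which has norm at most $\ell_2\|x_t-\hat z_j^t\|$.
3. The third term is the centered mean of $b$ samples of $a_i^t-w_i^t$.

The triangle inequality in $L^2$ gives (8), and the triangle inequality over $t$ gives its summed form. At $t=0$ the right side of (8) vanishes. ∎

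### A.2 Theoretical Analysis of com-SVRG-ADMM

**Proof of Theorem 1.** With $\Delta x_t=0$ for $t<0$, we have $\|x_t-\tilde x_t\|\le\sum_{r=1}^m\|\Delta x_{t-r}\|$. Hence $[\![x-\tilde x]\!]\le m[\![\Delta x]\!]$.

Averaging Assumption 1 over $j$ shows that each $\nabla f_i$ is $L_f$-Lipschitz. Lemma 2 therefore gives

$$[\![e]\!]\le\Big(\frac1{\sqrt8}+\frac1{\sqrt8}+1\Big)\frac{L_f}m[\![x-\tilde x]\!]\le2L_f[\![\Delta x]\!].$$

Take $L=L_f$ and $\tau=2L_f$, so that $K=5L_f$. The parameters give $\mu\ge11L_f$, $\rho\sigma=\frac{2\sqrt{735}}{11}\Lambda\in(4\Lambda,8\Lambda]$ and $\beta\ge(2\sqrt{735}-44)L_f\ge10L_f$. Thus

$$\delta\ge\big(11-\tfrac52-\tfrac52\big)L_f\ge6\gamma,$$

and Lemma 1 applies. ∎

### A.3 Theoretical Analysis of com-SAGA-ADMM

**Proof of Lemma 3.** Put $X=[\![u-s]\!]$, $Y=[\![u-v]\!]$ and $q=(1-1/n)^{b/2}$. A given entry is missed by the batch with probability $q^2$, so

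$$\mathbb E\|u^t-s^{t+1}\|^2=q^2\,\mathbb E\|u^t-s^t\|^2+(1-q^2)\,\mathbb E\|u^t-v^t\|^2.$$

Since $u^0=s^0$ and $u^{t+1}-s^{t+1}=\Delta u^t+(u^t-s^{t+1})$,

$$X\le[\![\Delta u]\!]+\sqrt{q^2X^2+(1-q^2)Y^2}.$$

We may assume $X\ge Y$. Then the root is at most $qX+(1-q)Y$, because the squares differ by $2q(1-q)Y(X-Y)\ge0$. Hence $X\le Y+[\![\Delta u]\!]/(1-q)$.

If $b=1$, then $n=1$ and $q=0$. Otherwise put $r=1/(2\sqrt b)<2/5$. From $n\le b^{3/2}$ we get $q\le e^{-r}$, so $1-q\ge r(1-r/2)\ge2/(5\sqrt b)$. ∎

**Proof of Theorem 2.** Lemma 3 with $u=v=x$ bounds both $[\![x-z]\!]$ and $[\![x-\hat z]\!]$ by $\frac52\sqrt{b_1}[\![\Delta x]\!]$.

For any vector $U$ and matrix $V$, adding and subtracting $\nabla G(x)^\top\nabla F_i(U)$ gives

$$\|\nabla f_i(x)-V^\top\nabla F_i(U)\|\le\Delta_GL_F\|G(x)-U\|+\Delta_F\|\nabla G(x)-V\|.$$

In particular, each $\nabla f_i$ is $\ell$-Lipschitz. It also follows that, for $r\in\{t,t+1\}$,

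$$\|a_i^t-V_r^\top\nabla F_i(U_r)\|\le\ell_1\|x_t-z^t\|+\ell_2\|x_t-\hat z^t\|. \tag{16}$$

The case $r=t+1$ holds because step $t$ only replaces entries of $z$ and $\hat z$ by $x_t$. As a sequence, the right side of (16) has norm at most $\frac52\ell\sqrt b\,[\![\Delta x]\!]$.

- *Refreshed table.* Inequality (16) with $r=t$ bounds $[\![a-w]\!]$ directly. Lemma 2 gives $[\![e]\!]\le5\ell[\![\Delta x]\!]$.
- *Stored table.* Apply Lemma 3 with $u=a$, $s=w$ and $v_i^t=V_{t+1}^\top\nabla F_i(U_{t+1})$. These depend only on the past and on $\mathcal J_1^t,\mathcal J_2^t$, so they are independent of $\mathcal I_t$. With (16) we obtain $[\![a-w]\!]\le5\ell\sqrt b\,[\![\Delta x]\!]$. Lemma 2 gives $[\![e]\!]\le\frac{15}2\ell[\![\Delta x]\!]$.

In both cases take $L=\ell$ and $\tau=\frac{15}2\ell$, so that $K=16\ell$. By the arithmetic–geometric mean inequality,

$$\mu\ge\hat L_f\ge L_f+48\ell^2/L_f\ge8\sqrt3\,\ell,$$

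so $K\le2\mu/\sqrt3$. Also $\rho\sigma=2\sqrt{15}\,\Lambda\in(4\Lambda,8\Lambda]$ and $\beta\ge(2\sqrt{15}-4)\mu$. Therefore

$$\frac\delta\mu\ge1-\frac1{\sqrt3}-\frac4{3(2\sqrt{15}-4)}>1-0.578-0.357>\frac1{16}.$$

Thus $\delta\ge\hat L_f/16\ge6\gamma$, and Lemma 1 applies. ∎

### A.4 Recovering the Original Constants

**Proof of (9).** The first entry of $\nu$ is the constant $\nu_1$ of [1]. The other two entries are at most its $\nu_2$ and $\nu_3$. The definitions in [1] give $\gamma'\le h$ and

$$\gamma'\le\frac{18L_f^2}{\rho\sigma}+\frac{L_f}2\le L_f\quad\text{(SVRG)},\qquad \gamma'\le\frac{2\min(\ell_1^2,\ell_2^2)}{L_f}\le\frac{\hat L_f}{96}\quad\text{(SAGA)}.$$

Each $\Phi_t$ equals $\mathcal L_t$ plus bounded nonnegative multiples of $\mathbb E\|\Delta x_{t-1}\|^2$ and of the mean squared distances to the tables $z,\hat z$ at times $t$ and $t-1$. These quantities are summable by (13) and the table bounds in A.2–A.3. Hence $\Phi_t-\mathcal L_t\to0$, so $\Phi^*\le\mathcal L_\infty$. Together with $\Phi_0\ge\mathcal L_0$, this proves (9).

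A finite $\Phi^*$ exists because $\Phi_t\ge F^*-\mathbb E\|\lambda_t\|^2/(2\rho)$, and $\mathbb E\|\lambda_t\|^2$ is bounded by (11), (13), the error bound and Assumption 2. ∎

**The selected iterate.** Consider SVRG and refreshed SAGA, the two cases analyzed in [1]. Put, respectively,

$$\xi_t^2=\frac{\mathbb E\|x_t-\tilde x_t\|^2}b,\qquad \xi_t^2=\frac{\mathbb E\|x_t-z^t\|^2+\mathbb E\|x_t-\hat z^t\|^2}{b_1}.$$

The index $t^*\in\{1,\dots,T\}$ of [1] minimizes

$$\theta_t=\mathbb E\big[\|\Delta x_t\|^2+\|\Delta x_{t-1}\|^2+\|\Delta y^t\|^2\big]+\xi_t^2+\xi_{t-1}^2.$$

As in displays (75)–(77) of [1], $\theta_t$ controls the iterate produced by step $t$.

By (8) and (16), $\|e_t\|_{L^2}\le2L\xi_t$, where $L\le\Lambda/11$ is the constant chosen in A.2 or A.3. Apply Cauchy–Schwarz to (15) and to the difference of consecutive instances of (11). Each has mean square at most

$$\big(\Lambda^2+(\Lambda+L)^2+8L^2\big)\theta_t\le3\Lambda^2\theta_t.$$

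With (14), this gives $R_{t+1}\le(c_k+2)\nu\theta_t\le2c_k\nu\theta_t$.

At horizon $T+1$, the table bounds give $\sum_{t=1}^T\theta_t\le C[\![\Delta x]\!]^2+[\![\Delta y]\!]^2$, with $C=4$ for SVRG and $C=27$ for SAGA. For SVRG we know $\delta\ge6\gamma$. For refreshed SAGA, the sharper value $\tau=5\ell$ gives $\delta\ge0.4\mu\ge27\gamma$. So (13) yields $\sum_t\theta_t\le D/\gamma$, and

$$R_{t^*+1}\le\frac{2c_k\nu D}{\gamma T}.$$

For $k\le5$ and $r_0=0$, this gives the iteration count $4\nu_{\max}(\Phi_0-\Phi^*)/(\gamma'\epsilon)$ of [1].

### A.5 Why the Qualifications Are Needed

In all three examples, $c=0$, $\alpha=1$ and $Q=H_j=2I$. The first two use Theorem 1 with $m=n_1=n_2=L_f=1$ and $G(x)=x$, so the gradients are exact. The value $\Phi_0$ involves an iterate $x_{-1}$ that [1] leaves undefined; we take $x_{-1}=x_0$.

**Example 1 (the initial multiplier).** On $\mathbb R$, let $k=1$, $f=\psi=0$, $A=1$, $B_1=0$, $x_0=0$ and $\lambda_0=1$. Then $\Phi_0=0$. For $t\ge1$, (11) gives $\lambda_t=\mu\Delta x_{t-1}$, and $\Phi_t$ contains the term $3\mu^2|\Delta x_{t-1}|^2/\rho$. Hence

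$$\Phi_t\ge-\frac{\lambda_t^2}{2\rho}+\frac{3\lambda_t^2}\rho\ge0.$$

With $\Phi^*=\inf_t\Phi_t=0$, the printed bound is zero. However, $R_0=1$ and $R_1\ge x_1^2=(\mu+\rho)^{-2}>0$.

**Example 2 (the number of blocks).** Dependence on the number of blocks is a known feature of cyclic updates [12, 13]. We adapt the slowly rotating eigenvector of Sun and Ye [13].

Identify $\mathbb R^2$ with $\mathbb C$. Let $A=B_j=I$ and $\psi_j(y_j)=|y_j|^2/2$. Let $f$ be the Huber function equal to $|x|^2/2$ on a sufficiently large disc, independent of $k$.

We seek a trajectory $(x_t,y^t,\lambda_t)=(1-\varepsilon)^{-t}(1,y,\lambda)$ with $\varepsilon\ne0$. While $x_t$ lies in the disc, (11), (14) and (4) become

$$\lambda=1+(\mu-1)\varepsilon,\qquad (1+2\varepsilon)y_j=\lambda+\rho\varepsilon\Big(1+\sum_{l>j}y_l\Big),\qquad \varepsilon\lambda=-\rho\Big(1+\sum_ly_l\Big).$$

The middle equations give $y_j=\zeta^{k-j}(\lambda+\rho\varepsilon)/(1+2\varepsilon)$, where $\zeta=1+\rho\varepsilon/(1+2\varepsilon)$. The last equation then reduces to $\zeta^k=\chi$, where $\chi=\lambda(1-\varepsilon^2)/(\lambda+\rho\varepsilon)$.

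Both $\zeta$ and $\chi$ are analytic near $\varepsilon=0$ and equal $1$ there, and $\zeta'(0)=\rho$. By the implicit function theorem, for large $k$ the equation $\log\zeta=(2\pi\mathrm i+\log\chi)/k$ has a solution

$$\varepsilon=\frac{2\pi\mathrm i}{\rho k}+O(k^{-2}).$$

Thus $|1-\varepsilon|=1+O(k^{-2})$, so $|x_t|$ stays between two positive constants for $t\le k^2$. Moreover, $\lambda=1+o(1)$ and $y_j=e^{-2\pi\mathrm ij/k}+o(1)$ uniformly in $j$. For all $t\le k^2$ it follows that

$$R_t\ge|x_t|^2\sum_j|y_j-\lambda|^2=\Omega(k).$$

On the other hand, $\nu_{\max}$, $D$ and $\Phi_0$ are $O(k)$, while $\gamma'$ does not depend on $k$. By (11) and (13), $\inf_t\Phi_t\ge-\sup_t|\lambda_t|^2/(2\rho)\ge-O(k)$. At $T=k^2$, both the printed bound and $\nu D/(\gamma T)$ are therefore $O(1)$. So $c_k$ must grow linearly in $k$.

**Example 3 (the stored table).** Let $x=(u,v)\in\mathbb R^2$, $A=(0\ \ 1)$, $k=1$, $B_1=0$ and $\psi=0$. Take $n_2=b=b_1=b_2=1$, $n_1$ even, and

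$$G(x)=u,\qquad F_i(u)=1-\cos u+(-1)^i\sin u.$$

Use the $\eta$ and $\rho$ of Theorem 2, and start from $x_0=(\pi/2,0)$ and $\lambda_0=0$. Then $v_t=\lambda_t=0$, $R_t=\mathbb E\sin^2u_t$ and $w_i^0=1$. Both $D$ and $\Phi_0-\inf_t\Phi_t$ are at most $1$, and no other constant depends on $n_1$.

Fix $T$ and let $n_1\to\infty$. With probability tending to one, no index is drawn twice, and $W_t=1+O(T/n_1)$. The first $T$ iterates therefore converge in law to the chain

$$u_{t+1}=u_t-(\sin u_t\pm\cos u_t)/\mu$$

with independent fair signs, where $\mu>1$.

The two successors of a point $u$ differ by $2|\cos u|/\mu<\pi$. They could both be zeros of the sine only if $\cos u=0$, and in that case neither is. By continuity and periodicity, the mean of $\sin^2$ over the two successors is at least some constant $c_0>0$.

Hence $\liminf_{n_1\to\infty}\min_{t\le T}R_t\ge c_0$ for every $T$. No bound $C/T$ with $C$ independent of $n_1$ can hold for the stored table under the sole condition $b\ge b_1$.
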